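# Three Thresholds for the Oracle Property in Sparse HSIC Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Hilbert–Schmidt independence criterion (HSIC) regression has the oracle property in fixed dimension. We ask how large the number $s$ of active features can be before $\sqrt n$-normal estimation of a coefficient is lost. We take the active set as known and assume bounded kernels, a well-conditioned HSIC matrix and a sixth-moment condition. The V-statistic estimator keeps its oracle limit when $s=o(\sqrt n)$, and the U-statistic estimator keeps it when $s=o(n)$. One naive Bayes example shows that both conditions are sharp. A polynomial-time estimator attains the same limit for $s\le cn^2/\log^2 n$. Our main result shows that this range is optimal up to logarithmic factors: if $s\ge Cn^2\log n$, no estimator is uniformly $\sqrt n$-consistent, even for Gaussian data and the Gaussian kernel. For this kernel and $s\ge n^2\log^2n$, the minimax error is $n^{-\Theta(1/\log(s/n^2))}$ up to constant factors.

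## 1 Introduction

Kernel dependence measures make it possible to select features without specifying a regression function. The HSIC Lasso (Yamada *et al.*, 2014) does so by fitting the centered Gram matrix of the output with a sparse combination of the Gram matrices of the features.

Poignard and Yamada (2020) extended this method to non-convex penalties under the name SpHSIC. In fixed dimension they proved the oracle property of Fan and Li (2001): the active set is recovered, and the active coefficients are asymptotically normal. Their analysis replaces the V-statistic loss by an asymptotically equivalent U-statistic. They also gave a consistency rate for $d$ features with $d^2=O(n)$, and left further theory in growing dimension to future work.

Freidling *et al.* (2021) subsequently developed post-selection inference for the HSIC Lasso. Naylor *et al.* (2025) proved consistency and recovery of the zero coefficients in growing dimension, assuming bounded eigenvalues for the matrix of association measures. These results do not determine how many active features are compatible with $\sqrt n$-inference.

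More is known for ordinary regression. Plug-in estimators become biased as the dimension grows, and bias corrections extend their range (Cattaneo *et al.*, 2019; Chang *et al.*, 2023). Higher-order U-statistics give corrections of every order (Robins *et al.*, 2008). Kong and Valiant (2018) combined them with polynomial approximation of the inverse covariance to estimate the unexplained variance from fewer observations than features, and proved corresponding lower bounds. Lu (2026) studies linear functionals in dense linear models with more features than observations.

This paper studies the distributional half of the oracle property for HSIC regression, with the active set known. The first contribution is to show that the V- and U-statistic estimators have different ranges of validity, $s=o(\sqrt n)$ and $s=o(n)$. The second is an estimator with the same limit for nearly $n^2$ active features. The third and main contribution is a lower bound showing that no estimator can go further, apart from logarithmic factors.

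The closest work in method is that of Kong and Valiant (2018), whose polynomial idea underlies our estimator. Lower bounds for linear regression do not transfer, because for Gaussian data the HSIC matrix is a nonnegative, entrywise nonlinear function of the covariance. We instead hide a sign along a chain of feature layers and show that information about it decays at each layer. The derivation of such contraction from a transportation inequality follows Raginsky (2016) and Braverman *et al.* (2016), and the chain is inspired by information percolation (Polyanskiy and Wu, 2020). The scale $n^2$ also appears in the restricted isometry bounds of Fengler and Jung (2019), which correspond to linear kernels and independent features.

## 2 Preliminaries

### 2.1 Problem formulation

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X^{(0)},X^{(1)},\dots,X^{(s)})$, where $X^{(0)}=Y$ is the output. Inactive features have been discarded, although the upper bounds do not require the remaining coefficients to be nonzero. The law of $Z$ and the number $s$ may depend on $n$.

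We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line. They depend only on the fixed number $\kappa$ of Section 4.

### 2.2 Hilbert–Schmidt independence criterion

Let $\psi_k$ be a positive definite kernel for $X^{(k)}$, with separable reproducing kernel Hilbert space. Define
$$\Phi_k(z)=\psi_k(x^{(k)},\cdot)-\mathbb E\psi_k(X^{(k)},\cdot),\qquad K(z,z')=\big(\langle\Phi_k(z),\Phi_k(z')\rangle\big)_{k=0}^s .$$
For an independent copy $Z'$ of $Z$, put
$$A(z)=\mathbb E[K(z,Z')K(z,Z')^\top],\qquad \mathbf H=\mathbb EA(Z),\qquad J(z)=2(A(z)-\mathbf H).$$
Then $\mathbf H_{kl}=\mathrm{HSIC}(X^{(k)},X^{(l)})=\|\mathbb E\,\Phi_k\otimes\Phi_l\|_F^2$ (Gretton *et al.*, 2005). The *Gaussian kernel* means $\psi_k(x,x')=e^{-(x-x')^2/2}$ for every $k$.

Let $H=(\mathbf H_{kl})_{k,l\ge1}$ and $b=(\mathbf H_{k0})_{k\ge1}$. The population loss, with no sign constraint, is minimized at
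$$\theta=H^{-1}b .$$
Our target is the coordinate $\theta_1$. Define
$$u=(0,H^{-1}e_1),\qquad w=(1,-\theta),\qquad \Pi=\mathrm{diag}(0,H^{-1}),\qquad \chi(z)=u^\top J(z)w .$$
An estimator $T$ has the *oracle expansion* if
$$T-\theta_1=\bar\chi_n+o_p(n^{-1/2}),\qquad \bar\chi_n=\frac1n\sum_{i=1}^n\chi(Z_i). \tag{1}$$

## 3 Estimators for SpHSIC Regression

### 3.1 Oracle estimators

Consider the vector
$$W(z_1,z_2,z_3,z_4)=\tfrac12\{K(z_1,z_3)-K(z_1,z_4)-K(z_2,z_3)+K(z_2,z_4)\}.$$
The unknown means cancel, so $W$ is observable. Its four terms are uncorrelated, so $\mathbb EWW^\top=\mathbf H$.

Averaging $WW^\top$ over all $n^4$ quadruples gives the matrix $\hat{\mathbf H}^V$ of V-statistic HSIC estimates. Averaging over quadruples of distinct indices gives the matrix $\hat{\mathbf H}^U$ of unbiased estimates (Song *et al.*, 2012). The corresponding losses are minimized at
$$\hat\theta^V=(\hat H^V)^{-1}\hat b^V,\qquad \hat\theta^U=(\hat H^U)^{-1}\hat b^U,$$
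set to zero when the inverse does not exist. A SCAD or MCP solution equals the corresponding oracle estimator when it has the correct support and its nonzero entries lie where the penalty is flat.

### 3.2 A sequential estimator

Fix an integer $r\ge0$ and an ordering of the sample. Form consecutive disjoint blocks of sizes
$$n_i=\Big\lfloor\frac n4\Big(\frac1r+\frac1{(r-i+1)^2}\Big)\Big\rfloor,\qquad i=1,\dots,r.$$
These sizes sum to less than $n$. With $\hat H_i,\hat b_i$ the U-statistics of block $i$, let
$$\vartheta^0=0,\qquad \vartheta^i=\vartheta^{i-1}+\kappa^{-1}(\hat b_i-\hat H_i\vartheta^{i-1}). \tag{2}$$
The estimator $\tilde\theta$ is the average of $\vartheta^r$ over $n$ independent uniformly random orderings. It is computable in time polynomial in $n$ and $s$, and it is unbiased for a truncated Neumann series of $H^{-1}b$.

## 4 Theoretical Analysis

All proofs are in the Supplementary Material.

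### 4.1 U-statistics in growing dimension

Fix $\kappa\ge2$. For given kernels, let $\mathcal P(s,\kappa)$ be the class of laws satisfying the following assumptions.

**Assumption 1.** *$\psi_k(x,x)\le1$ for all $k$ and $x$.*

**Assumption 2.** *$H\succeq\kappa^{-1}I$.*

**Assumption 3.** *$\mathbb E(v^\top K(Z,Z'))^6\le\kappa^3\|v\|^6$ for all $v\in\mathbb R^{s+1}$.*

**Remark.** The assumptions give $\mathbf H\preceq\kappa I$, $\|u\|+\|w\|\le C$ and $\mathbb E|\chi|^3\le C$. If $\operatorname{Var}\chi$ converges, (1) therefore implies that $\sqrt n(T-\theta_1)$ has a centered normal limit with that variance. For standardized Gaussian data and the Gaussian kernel, Assumption 3 is equivalent, up to the constant, to a bound on $\|\mathbf H\|$ (Lemma D.1).

**Proposition 4.1.** *Let $n\ge4$, $\Delta=\hat{\mathbf H}^U-\mathbf H$, $\bar J=n^{-1}\sum_iJ(Z_i)$ and $\delta_n=\sqrt s/n+s/n^2$. Under Assumptions 1–3, the following hold for unit vectors $v,v'$.*

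*(a) $\mathbb E(v'^\top J(Z)v)^2\le C$, $\ \mathbb E(v'^\top(\Delta-\bar J)v)^2\le C/n^2$, and $\mathbb E(v'^\top\Delta v)^2\le C/n$.*

*(b) $\mathbb E\|J(Z)v\|^4\le Cs$, $\ \mathbb E\|(\Delta-\bar J)v\|^2\le Cs/n^2$, and $\mathbb E\|\Delta v\|^2\le C\delta_n$.*

*(c) If $s=O(n)$, then $\mathbb E\|\Delta\|\to0$.*

**Remark.** Summing coordinatewise variances would give $s/n$ in place of $\delta_n$. The improvement arises because the entries of $\mathbf H$ are squared norms of the blocks of one covariance operator.

### 4.2 Asymptotic properties

**Theorem 4.2.** *Under Assumptions 1–3, let $\mathcal B=\mathbb E[(J(Z)u)^\top\Pi J(Z)w]$. Then $|\mathcal B|\le C\sqrt s$, and the following hold.*

*(i) If $s=O(n)$, then $\hat\theta^U_1-\theta_1=\bar\chi_n-\mathcal B/n+o_p(n^{-1/2})$.*

*(ii) If $s=o(n)$, then $\hat\theta_1^V-\hat\theta_1^U=O_p(s/n)$.*

*In particular, (1) holds for $\hat\theta^V_1$ when $s=o(\sqrt n)$ and for $\hat\theta^U_1$ when $s=o(n)$.*

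**Remark.** Section 5 shows that neither $o(\cdot)$ in the last sentence can be replaced by $O(\cdot)$.

**Theorem 4.3.** *Under Assumptions 1–3, the following hold for all sufficiently large $n$.*

*(i) If $s\le cn^2/\log^2n$ and $r=\lceil\kappa^2\log n\rceil$, then*
$$\mathbb E(\tilde\theta_1-\theta_1-\bar\chi_n)^2\le C\sqrt s/n^2,$$
*so $\tilde\theta_1$ has the oracle expansion.*

*(ii) For any $s$, let $\ell=\log\max(s/n^2,\log^2n)$ and $r=\lfloor\log n/(6\ell)\rfloor$. Then*
$$\mathbb E(\tilde\theta_1-\theta_1)^2\le Cn^{-c/\ell}.$$

**Remark.** No sparsity is assumed within the $s$ features, either for $\theta$ or for $H^{-1}$.

### 4.3 Lower bound

**Theorem 4.4.** *Take the Gaussian kernel. There are absolute constants $\kappa_0,n_0,C_0,c,C>0$, with $C_0>1$ and $C/\log C_0\le1/10$, for which the following holds. Let $n\ge n_0$, $s\ge C_0n^2\log n$ and $\ell_0=\log\{s/(n^2\log n)\}$. For every estimator $T$, there is a centered Gaussian law in $\mathcal P(s,\kappa_0)$, with all $s$ coefficients nonzero, under which*
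$$\mathbb P\big(|T-\theta_1|\ge c\,n^{-C/\ell_0}\big)\ge1/3 .$$

**Remark.** The error is at least $cn^{-1/10}$. No choice of penalty, bias correction or algorithm can thus give a uniform oracle property in this range. Appending independent inactive features does not change the conclusion.

**Corollary 4.5.** *Take the Gaussian kernel and $\kappa\ge\kappa_0$. Let $R_{n,s}$ be the minimax root mean squared error for $\theta_1$ over $\mathcal P(s,\kappa)$. For large $n$ and $s\ge n^2\log^2n$,*
$$c\,n^{-C/\log(s/n^2)}\le R_{n,s}\le C\,n^{-c/\log(s/n^2)} .$$
*For any sequence $s=s_n$, we have $R_{n,s}\to0$ if and only if $\limsup_n\log s/\log n\le2$.*

## 5 Example

We consider binary classification with one strong feature and many weak ones. Let $s\ge2$, let $Y$ be a uniform sign, and set $X^{(k)}=Y\varepsilon_k$. The signs $\varepsilon_k$ are independent of each other and of $Y$, with
$$\mathbb E\varepsilon_1=2^{-1/2},\qquad \mathbb E\varepsilon_k=s^{-1/4}\quad(2\le k\le s).$$

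**Theorem 5.1.** *With the Gaussian kernel, this model satisfies Assumptions 1–3 for an absolute $\kappa$. All coefficients are positive, $\theta_1=2/7$, and $\operatorname{Var}\chi\to(36/49)^2$ as $s\to\infty$. For $a\in(0,\infty)$,*
$$s/\sqrt n\to a\quad\Longrightarrow\quad\sqrt n(\hat\theta_1^V-\theta_1)\xrightarrow{d}\mathcal N\big(\tfrac{6}{49}a,\ (\tfrac{36}{49})^2\big),$$
$$s/n\to a\quad\Longrightarrow\quad\sqrt n(\hat\theta_1^U-\theta_1)\xrightarrow{d}\mathcal N\big(-\tfrac{8}{49}\sqrt a,\ (\tfrac{36}{49})^2\big).$$

**Remark.** In the first regime, $\hat\theta_1^U$ still has a centered limit. The equivalence between the two losses therefore fails once $s$ is of order $\sqrt n$. The estimator $\tilde\theta_1$ has a centered limit in both regimes.

## 6 Conclusion

Under Assumptions 1–3 and with a known active set, oracle inference has three thresholds: $\sqrt n$ for the V-statistic loss, $n$ for the U-statistic loss, and $n^2$ up to logarithmic factors for arbitrary estimators. A factor $\log^3n$ remains between Theorems 4.3(i) and 4.4. The constant in the exponent of Corollary 4.5 is also undetermined. We have not addressed recovery of the active set.

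# Supplementary Material

## A Proof of Proposition 4.1

We have $\|W\|^2\le4(s+1)$ and $\mathbb E(v^\top W)^4\le C$. Conditioning on any one argument of $W$ gives $\mathbb E[WW^\top\mid Z_i=z]=(A(z)+\mathbf H)/2$. Hence the linear term in the Hoeffding decomposition of $\Delta$ is $\bar J$. For a U-statistic of degree four with kernel $f$, the remainder after the linear term has second moment at most $C\mathbb E\|f\|^2/n^2$ (Serfling, 1980, Chapter 5, applied coordinatewise).

**(a)** Jensen's inequality gives $\mathbb E(v'^\top A(Z)v)^2\le\mathbb E(v'^\top K)^2(v^\top K)^2\le C$. Apply the remainder bound to $f=(v'^\top W)(v^\top W)$. The third inequality follows from the first two.

**(b)** Let $\mathcal C$ be the covariance operator of $\Phi=(\Phi_0,\dots,\Phi_s)$. Then
$$\|\mathcal C\|^2\le\|\mathcal C\|_F^2=\mathbf 1^\top\mathbf H\mathbf 1\le\kappa(s+1).$$
With $g=(v_k\Phi_k(z))_k$, we have $v^\top A(z)v=\langle g,\mathcal Cg\rangle\le4\|\mathcal C\|$. Thus $\|A(z)\|\le C\sqrt s$. Since $A(z)\succeq0$,
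$$\mathbb E\|A(Z)v\|^4\le Cs\,\mathbb E(v^\top A(Z)v)^2\le Cs .$$
This gives the first inequality. The second follows from $\mathbb E\|WW^\top v\|^2\le Cs$, and the third follows from the first two.

**(c)** We use the matrix Bernstein inequality (Tropp, 2015). If $M_1,\dots,M_q$ are i.i.d. positive semidefinite matrices of size $s+1$, with mean $M$ and $\|M_j\|\le R$, then
$$\mathbb E\Big\|\frac1q\sum_jM_j-M\Big\|\le C\sqrt{\frac{\|M\|R\log(s+2)}q}+\frac{CR\log(s+2)}q. \tag{3}$$

Take $q=\lfloor n/4\rfloor$ and disjoint pairs of observations $P_1,\dots,P_q,Q_1,\dots,Q_q$. Put $W_{ij}=W(P_i,Q_j)$ and $M_j=q^{-1}\sum_iW_{ij}W_{ij}^\top$. The matrix $\hat{\mathbf H}^U$ is the average of $q^{-1}\sum_jM_j$ over orderings of the sample. By convexity it suffices to treat one ordering.

Let $d_i$ be the difference of the two values of $\Phi$ on $P_i$, and let $\hat{\mathcal C}=q^{-1}\sum_id_i\otimes d_i$. The argument in (b) gives $\|M_j\|\le\|\hat{\mathcal C}\|$, and
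$$\mathbb E\|\hat{\mathcal C}\|_F^2\le4\|\mathcal C\|_F^2+Cs^2/q=O(n).$$
Given the $P_i$, the $M_j$ are i.i.d. with mean $\bar M=q^{-1}\sum_i\mathbb E[W_{i1}W_{i1}^\top\mid P_i]$. The summands of $\bar M$ are i.i.d., with mean $\mathbf H$ and norm at most $2\|\mathcal C\|$. So (3) gives $\mathbb E\|\bar M-\mathbf H\|=O(n^{-1/4}\sqrt{\log n})$. Applying (3) conditionally, followed by the Cauchy–Schwarz inequality, gives the same bound for $\mathbb E\|q^{-1}\sum_jM_j-\bar M\|$. ∎

## B Proofs of Theorems 4.2 and 5.1

### B.1 Proof of Theorem 4.2

The bound on $\mathcal B$ follows from Proposition 4.1(b).

**(i)** By Proposition 4.1(c), $\hat\Pi=\mathrm{diag}(0,(\hat H^U)^{-1})$ exists with probability tending to one, and $\|\hat\Pi-\Pi\|=o_p(1)$. The identities $(0,\hat\theta^U-\theta)=\hat\Pi\Delta w$ and $\hat\Pi=\Pi-\Pi\Delta\hat\Pi$ give
$$\hat\theta^U_1-\theta_1=u^\top\Delta w-(\Delta u)^\top\hat\Pi\Delta w .$$
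The first term is $\bar\chi_n+O_p(1/n)$. For $v\in\{u,w\}$, we have $\|\Delta v\|=O_p(n^{-1/4})$ and $\|(\Delta-\bar J)v\|=O_p(n^{-1/2})$. Therefore
$$(\Delta u)^\top\hat\Pi\Delta w=\frac1{n^2}\sum_{i,j}(J(Z_i)u)^\top\Pi J(Z_j)w+o_p(n^{-1/2}).$$
Each term with $i\ne j$ is centered in each argument. By Proposition 4.1(a) and (b), its second moment is at most $C\mathbb E\|J(Z)u\|^2\le C\sqrt s$. These terms contribute $O_p(s^{1/4}/n)$. The diagonal contribution has mean $\mathcal B/n$ and variance at most $Cs/n^3$. This proves (i).

**(ii)** Write
$$E=\hat{\mathbf H}^V-\hat{\mathbf H}^U=n^{-4}\sum(WW^\top-\hat{\mathbf H}^U),$$
where the sum runs over the at most $6n^3$ quadruples with a repeated index. Then $\|E\|\le Cs/n\to0$. Subtracting the two normal equations gives
$$\hat\theta^V_1-\hat\theta_1^U=(0,(\hat H^V)^{-1}e_1)^\top E\,(1,-\hat\theta^U)=u^\top Ew+o_p(s/n), \tag{4}$$
which proves (ii). ∎

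### B.2 Proof of Theorem 5.1

On $\{\pm1\}$, the Gaussian kernel is a constant plus a positive multiple of $xx'$. Centering removes the constant. The multiple does not affect $\theta$, $\hat\theta^U$, $\hat\theta^V$, $\chi$ or $\mathcal B$, so we calculate with the kernel $xx'$.

Put $\varepsilon_0=1$, $p_k=(\mathbb E\varepsilon_k)^2$ and $y_k=\sqrt{p_k}\,\varepsilon_k$. Then
$$\mathbf H=pp^\top+\mathrm{diag}(1-p_k^2),\qquad A(Z)=yy^\top+\mathrm{diag}(1-p_k).$$
This gives Assumption 2. Moreover, $|v^\top K|=|\sum_kv_k\varepsilon_k\varepsilon'_k|$, and the sum has mean $v^\top p$ with $\|p\|\le3/2$. Hoeffding's inequality gives Assumption 3.

Since $1+\sum_{k\ge1}p_k^2/(1-p_k^2)=7/3$, the Sherman–Morrison formula yields
$$\theta_1=\frac27,\qquad\theta_k=\frac{3\sqrt s}{7(s-1)},\qquad u_1=\frac87,\qquad u_k=-\frac23\theta_k\qquad(k\ge2).$$

*Variance.* We have $s^{-1/2}\sum_{k\ge2}y_k\to1$ in $L^4$. Up to an additive constant and a term tending to zero in $L^2$, the variable $\chi$ therefore equals $2(\frac87y_1-\frac27)(\frac47-\frac27y_1)$. Because $y_1^2=1/2$, this is $\frac{72}{49}y_1$ plus a constant. As $\operatorname{Var}y_1=1/4$, we obtain $\operatorname{Var}\chi\to(36/49)^2$.

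*The U-statistic.* The matrix $\Pi-I$ is the sum of a bounded matrix of rank at most three and a matrix of norm $O(1/s)$. By Proposition 4.1, replacing $\Pi$ by $I$ changes $\mathcal B$ by $O(1)$. Here $J=2(yy^\top-\mathbb Eyy^\top)$ and $\|\mathbb Eyy^\top\|\le C$, while $\|y\|^2=\sqrt s+O(1)$ is deterministic. Hence
$$\mathcal B=4\sqrt s\;u^\top\mathbb E[yy^\top]w+O(1).$$
Using $u^\top\mathbf Hw=0$,
$$u^\top\mathbb E[yy^\top]w=\sum_{k\ge1}(1-p_k)u_k\theta_k\longrightarrow\frac8{49}-\frac6{49}.$$
Thus $\mathcal B/\sqrt s\to8/49$, and Theorem 4.2(i) gives the second limit.

*The V-statistic.* We evaluate (4). A quadruple with $i_1=i_2$ or $i_3=i_4$ has $W=0$. There are $4n(n-1)(n-2)$ other quadruples with exactly three distinct indices. Since $K(z,z)=\mathbf 1$, each has $W=\pm\frac12\mathbf 1+R$ with $\mathbb E(v^\top R)^2\le C\|v\|^2$. The remaining $O(n^2)$ quadruples contribute $O(s/n^2)$. Consequently,
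$$u^\top Ew=\frac{(u^\top\mathbf 1)(w^\top\mathbf 1)}n+O_p\Big(\frac{\sqrt s}n+\frac s{n^2}\Big)=\Big(\frac6{49}+o_p(1)\Big)\frac sn .$$
Together with Theorem 4.2, this gives the first limit. ∎

## C Proof of Theorem 4.3

Let $Q=I-H/\kappa$ and $\rho=1-\kappa^{-2}$, so that $0\preceq Q\preceq\rho I$. Put $\epsilon^i=\vartheta^i-\theta$ and $g_i=\hat b_i-\hat H_i\theta$. By (2),
$$\epsilon^i=Q\epsilon^{i-1}+\kappa^{-1}\{g_i-(\hat H_i-H)\epsilon^{i-1}\}.$$
Both terms in braces are centered given the earlier blocks. For $a_i=\mathbb E\|\epsilon^i\|^2$, Proposition 4.1(b) gives
$$a_0\le C,\qquad a_i\le\rho^2a_{i-1}+C\delta_{n_i}(1+a_{i-1}). \tag{5}$$

Unrolling the recursion, we write $\epsilon_1^r=T_0+T_1-T_2$, where $T_0=-e_1^\top Q^r\theta$ and
$$T_1=\frac1\kappa\sum_ie_1^\top Q^{r-i}g_i,\qquad T_2=\frac1\kappa\sum_ie_1^\top Q^{r-i}(\hat H_i-H)\epsilon^{i-1}.$$
Each sum consists of martingale differences. For both choices of $r$ and large $n$, we have $n_i\ge\frac n8\max\{r^{-1},(r-i+1)^{-2}\}\ge4$. Proposition 4.1(a) yields
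$$|T_0|\le C\rho^r,\qquad\mathbb ET_1^2\le\frac Cn,\qquad\mathbb ET_2^2\le\frac Cn\sum_i\rho^{2(r-i)}(r-i+1)^2a_{i-1}. \tag{6}$$

**(i)** Here $\rho^r\le1/n$. If the constant in $s\le cn^2/\log^2n$ is small enough, the coefficient of $a_{i-1}$ in (5) is at most $\rho$. Also $\delta_{n_i}\le64(r-i+1)^4\delta_n$. Iterating (5) gives
$$a_i\le C\rho^i+C(r-i+1)^4\delta_n .$$
By (6), $\mathbb ET_2^2\le C(\rho^r+\delta_n)/n\le C\sqrt s/n^2$.

Now average over all $n!$ orderings. Jensen's inequality preserves the bound on $T_2$. The term $T_1$ becomes
$$e_1^\top(I-Q^r)H^{-1}(\hat b^U-\hat H^U\theta),$$
which is within $C/n$ of $\bar\chi_n$ in $L^2$ by Proposition 4.1(a). Using $n$ random orderings in place of all of them adds mean squared error at most $n^{-1}\mathbb E(\epsilon_1^r)^2\le C/n^2$.

**(ii)** Here $r^2\le\log^2n\le e^\ell$ and $s/n^2\le e^\ell$, so $\delta_{n_i}\le Ce^{2\ell}$. For large $n$, (5) gives $1+a_i\le e^{3\ell}(1+a_{i-1})$. By (6) and Jensen's inequality,
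$$\mathbb E(\tilde\theta_1-\theta_1)^2\le C\rho^{2r}+Ce^{3\ell r}/n\le C\rho^{2r}+Cn^{-1/2}\le Cn^{-c/\ell}.\qquad∎$$

## D Proof of Theorem 4.4

Constants in this section are absolute, and asymptotic statements are uniform in $s\ge C_0n^2\log n$. We use standard tail bounds for Gaussian quadratic forms and norms of Gaussian matrices (Vershynin, 2018).

### D.1 Gaussian data

**Lemma D.1.** *Let $Z\sim\mathcal N(0,\Sigma)$, take the Gaussian kernel, and put $d_{kl}=(1+2\Sigma_{kk})(1+2\Sigma_{ll})$. Then*
$$\mathbf H_{kl}=(d_{kl}-4\Sigma_{kl}^2)^{-1/2}-2(d_{kl}-\Sigma_{kl}^2)^{-1/2}+d_{kl}^{-1/2}, \tag{7}$$
*and, with $\circ$ the entrywise product,*
$$\mathbb E(v^\top K)^6\le C\|\Sigma\circ\Sigma\|^3\|v\|^6. \tag{8}$$
*If all variances equal one, then $\|\Sigma\circ\Sigma\|\le27\|\mathbf H\|$.*

*Proof.* For $x\sim\mathcal N(0,S)$, we have $\mathbb Ee^{-\|x\|^2/2}=\det(I+S)^{-1/2}$. Applying this to the three expectations in the expansion of HSIC gives (7). As a power series in $\Sigma_{kl}^2$, (7) has nonnegative coefficients and leading term $d_{kl}^{-3/2}\Sigma_{kl}^2$. The last assertion follows by comparing matrices with nonnegative entries.

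For (8), we use the Maurey–Pisier inequality (Pisier, 1986). If $g,\bar g$ are independent standard Gaussian vectors and $f$ is smooth, Lipschitz and centered, then
$$\mathbb Ef(g)^6\le(\pi/2)^6\,\mathbb E\langle\nabla f(g),\bar g\rangle^6 .$$
The function $v^\top K(\Sigma^{1/2}g,\Sigma^{1/2}g')$ is centered in each argument. Applying the inequality in $g$ and then in $g'$ gives
$$\mathbb E(v^\top K)^6\le C\,\mathbb E(\bar g^\top\Sigma^{1/2}D\Sigma^{1/2}\bar g')^6\le C\,\mathbb E\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^6 .$$
Here $D$ is diagonal, with entries $v_k\,\partial_x\partial_{x'}\psi_k$ of absolute value at most $|v_k|$. The squared Frobenius norm is $\sum_{k,l}\Sigma_{kl}^2D_{kk}D_{ll}\le\|\Sigma\circ\Sigma\|\|v\|^2$. ∎

Put $h=27(5^{-1/2}-2^{-1/2}+1/3)\in(1.9,2)$, and let $\mathbf S$ be $\Sigma\circ\Sigma$ with its diagonal set to zero. Suppose that all $|\Sigma_{kk}-1|$ and all entries of $\mathbf S$ are at most a small number $\epsilon$. Then (7) gives $27\mathbf H_{kk}=h+O(\epsilon)$, and $27\mathbf H_{kl}=(1+O(\epsilon))\mathbf S_{kl}$ for $k\ne l$. Since $\mathbf S$ has nonnegative entries,
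$$\|27\mathbf H-hI-\mathbf S\|\le C\epsilon(1+\|\mathbf S\|). \tag{9}$$

### D.2 Two priors

We fix a small constant $\nu\in(0,1)$, and afterwards a large constant $C_0$. Set
$$N=2\Big\lfloor\frac s{4\log n}\Big\rfloor,\qquad m=\Big\lceil\frac{6\log n}{\ell_0}\Big\rceil+1 .$$
For large $n$, we have $2\le m\le\log n$, $Nm+1\le s$ and $N\ge n^2e^{\ell_0}/4\ge100n^2$.

Take disjoint index sets $L_0,\dots,L_m$ of size $N$, called layers. Let $t^0=0$. Draw the coordinates of $t^1,\dots,t^m\in[-1,1]^{N/2}$ independently from the standard normal law conditioned on $[-1,1]$, and denote their variance by $\mu$. The vector $\tau^j=(t^j,-t^j)$ assigns a label $\tau_l$ to each $l\in L_j$. The labels in each layer sum to zero.

Fix $\sigma\in\{\pm1\}$. Given the labels, draw independent centered Gaussian loadings with
$$\operatorname{Var}a_{lk}=\frac{\nu(1+\tau_l\tau_k)}N\qquad(l\in L_j,\ k\in L_{j-1},\ 1\le j\le m),$$
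$$\operatorname{Var}\alpha_l=\frac{\nu(1+\sigma\tau_l)}{\sqrt N}\quad(l\in L_1),\qquad\operatorname{Var}\beta_l=\frac{\nu(1+\tau_l)}{\sqrt N}\quad(l\in L_m).$$
All other loadings are zero.

The loadings determine the law of $Z$ as follows. Let $F,Y,\eta_l,z_l,z_l'$ be independent standard normal variables, and put
$$\xi_l=z_l+\sum_ka_{lk}\eta_k,\qquad\zeta_l=z'_l+\alpha_lF+\beta_lY,\qquad\omega=3+\nu .$$
The first feature is $X^{(1)}=F$. Each $l\in L_1\cup\dots\cup L_m$ supplies the feature $(\xi_l+\zeta_l+\eta_l)/\sqrt\omega$. The remaining $s-Nm-1$ features are independent standard normal variables. They do not affect $\theta_1$, and we omit them from the calculations.

For each $\sigma$, this defines a prior on nonsingular centered Gaussian laws.

### D.3 Separation of the coefficients

**Lemma D.2.** *If $\nu$ is small enough, there are a constant $c_1\in(0,1)$ and deterministic numbers $\theta^+,\theta^-$ with $|\theta^+-\theta^-|\ge c_1^m$ such that, under prior $\sigma$,*
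$$\theta_1=\theta^\sigma+O_p(N^{-1/5}).$$
*With probability tending to one, also $27H\succeq I$ and $\|\Sigma\circ\Sigma\|\le2$.*

*Proof.* **Step 1: covariances.** Write $a_l=(a_{lk})_k$. Feature $l$ has variance $(3+\|a_l\|^2+\alpha_l^2+\beta_l^2)/\omega$, and $\mathbb E[\|a_l\|^2\mid\tau]=\nu$. The only nonzero off-diagonal covariances are:

- $\alpha_l/\sqrt\omega$ between feature $l$ and $F$;
- $\beta_l/\sqrt\omega$ between feature $l$ and $Y$;
- $a_{lk}/\omega$ between adjacent layers;
- $(\langle a_l,a_{l'}\rangle+\alpha_l\alpha_{l'}+\beta_l\beta_{l'})/\omega$ within a layer.

By Gaussian and Bernstein tail bounds and a union bound, (9) applies with $\epsilon=N^{-1/4}$, with probability tending to one.

**Step 2: squared covariances.** Condition on the labels. For a pair of adjacent layers, the matrix $E=(a_{lk}^2-\mathbb Ea_{lk}^2)$ has independent centered entries of $L^4$ norm $O(1/N)$. Hence $\mathbb E\|E\|^4\le\mathbb E\operatorname{tr}(EE^\top)^2\le C/N$.

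Within layer $j$, write $a_la_l^\top=V_l+\Xi_l$ with $V_l=\mathbb Ea_la_l^\top$. Then $\|V_l\|_F^2\le C/N$, and the covariance operator $\mathcal C_l$ of $\Xi_l$ has norm at most $C/N^2$. For $l\ne l'$, expand $\langle a_l,a_{l'}\rangle^2=\langle V_l+\Xi_l,V_{l'}+\Xi_{l'}\rangle$. Its mean is
$$\langle V_l,V_{l'}\rangle=\frac{\nu^2}N\Big(1+\tau_l\tau_{l'}\frac{\|\tau^{j-1}\|^2}N\Big).$$
The matrix with entries $\langle\Xi_l,V_{l'}\rangle$ has expected squared Frobenius norm at most $C/N$.

Next consider $E'=(\langle\Xi_l,\Xi_{l'}\rangle1_{l\ne l'})$, whose entries have $L^4$ norm $O(1/N)$. In $\mathbb E\operatorname{tr}E'^4$, a cycle with four distinct indices contributes
$$\operatorname{tr}(\mathcal C_{l_1}\mathcal C_{l_2}\mathcal C_{l_3}\mathcal C_{l_4})=O(N^2\cdot N^{-8}).$$
The other $O(N^3)$ cycles contribute $O(N^{-4})$ each. So $\mathbb E\|E'\|^4\le C/N$.

The matrix $(\alpha_l\alpha_{l'}\langle a_l,a_{l'}\rangle1_{l\ne l'})$ has norm at most
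$$2\max_l\alpha_l^2\,\|(a_{lk})_{l\in L_1,k\in L_0}\|^2=O_p(N^{-1/2}\log N).$$
The same bound holds with $\beta$ in place of $\alpha$.

**Step 3: the approximating system.** Let $x_j=N^{-1/2}\mathbf 1_{L_j}$ and $y_j=\tau^j/\|\tau^j\|$, extended by zero outside $L_j$. These $2m$ vectors are orthonormal. Define $p=(\alpha_l^2/\omega)_l$, $q=(\beta_l^2/\omega)_l$ and
$$M=hI+\frac{\nu^2}{\omega^2}\Big(\sum_{j=1}^mx_jx_j^\top+\mu^2\sum_{j=2}^my_jy_j^\top\Big)+\frac\nu{\omega^2}\sum_{|i-j|=1}(x_ix_j^\top+\mu\,y_iy_j^\top).$$
For $j\ge1$, we have $\mathbb E(\|\tau^j\|^2/N-\mu)^2\le C/N$. The diagonal of $M-hI+pp^\top+qq^\top$ is uniformly $O_p(\log^2N/N)$. Summing the errors of Step 2 over the $m\le\log N$ layers and using (9), we obtain
$$27H=\begin{pmatrix}h&p^\top\\p&M+pp^\top+qq^\top\end{pmatrix}+O_p(N^{-1/5}),\qquad27b=\begin{pmatrix}0\\q\end{pmatrix}+O_p(N^{-1/5}), \tag{10}$$
in operator and Euclidean norm.

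Here $\|M-hI\|\le C\nu$, and both $\|p\|^2$ and $\|q\|^2$ equal $3\nu^2(1+\mu)/\omega^2+O_p(N^{-1/2})$. The same estimates give $\|\mathbf S\|\le C\nu+o_p(1)$. For small $\nu$, this proves the last assertion of the lemma. It also shows that dropping the error terms in (10) changes $\theta_1$ by $O_p(N^{-1/5})$.

**Step 4: solving the system.** Write $g_{pq}=p^\top M^{-1}q$, and define $g_{pp},g_{qq}$ likewise. The solution $(\vartheta_1,\vartheta')$ of the approximating system satisfies
$$p^\top\vartheta'=-h\vartheta_1,\qquad M\vartheta'=(h-1)\vartheta_1p+(1-q^\top\vartheta')q .$$
Eliminating $\vartheta'$ gives
$$\vartheta_1=\frac{-g_{pq}}{\{h+(h-1)g_{pp}\}(1+g_{qq})-(h-1)g_{pq}^2}. \tag{11}$$

In the bases $(x_j)$ and $(y_j)$, the matrix $M$ acts by deterministic tridiagonal matrices $T_x$ and $T_y$. On the orthogonal complement it equals $hI$. Given the labels, the coordinates of $p$ and $q$ are independent with variances $O(1/N)$. Up to $O_p(N^{-1/2})$, their projections on the span of the $x_j$ and $y_j$ are therefore
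$$\frac\nu\omega(x_1+\sigma\sqrt\mu\,y_1)\qquad\text{and}\qquad\frac\nu\omega(x_m+\sqrt\mu\,y_m).$$
Together with the values of $\|p\|^2$ and $\|q\|^2$, this shows that $g_{pp}$ and $g_{qq}$ are within $O_p(N^{-1/2})$ of deterministic numbers that do not depend on $\sigma$. Since $p^\top q=0$,
$$g_{pq}=\frac{\nu^2}{\omega^2}\big\{(T_x^{-1})_{1m}+\sigma\mu(T_y^{-1})_{1m}\big\}+O_p(N^{-1/2}).$$
The cofactor formula gives
$$|(T_y^{-1})_{1m}|=\frac{(\nu\mu/\omega^2)^{m-1}}{\det T_y}\ge3^{-m}(\nu\mu/\omega^2)^{m-1}.$$

Define $\theta^\sigma$ by inserting the deterministic values in (11). All three quantities $g_{pp},g_{qq},g_{pq}$ are $O(\nu^2)$. In this range, (11) is Lipschitz, and its derivative in $g_{pq}$ is at most $-1/3$. Hence $|\theta^+-\theta^-|\ge c_1^m$. ∎

### D.4 Indistinguishability of the priors

We reveal the $n$ sampled values of $F,Y,\eta_l,\xi_l,\zeta_l$, and now use these symbols for vectors in $\mathbb R^n$. The actual sample is a fixed function of them. Group them as
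$$O_1=(F,\zeta_{L_1}),\qquad O_j=(\eta_{L_{j-1}},\xi_{L_j})\quad(2\le j\le m),\qquad O_{m+1}=(Y,\zeta_{L_m}).$$
The vectors not listed are independent of these groups and of the labels, and their law does not depend on $\sigma$. For $(\eta_{L_0},\xi_{L_1})$, this uses $t^0=0$. We discard them.

Integrate out the loadings. Given the labels, $F$, $Y$ and the $\eta_k$, the remaining vectors are independent centered Gaussians with covariances
$$\begin{aligned}
\zeta_l,\ l\in L_1&:\quad I+\nu N^{-1/2}(1+\sigma\tau_l)FF^\top,\\
\xi_l,\ l\in L_j&:\quad \Gamma_j+\tau_lD_j(t^{j-1}),\\
\zeta_l,\ l\in L_m&:\quad I+\nu N^{-1/2}(1+\tau_l)YY^\top .
\end{aligned} \tag{12}$$
Here, numbering $L_{j-1}$ by $1,\dots,N$,
$$\Gamma_j=I+\frac\nu N\sum_{k\le N}\eta_k\eta_k^\top,\qquad D_j(t)=\frac\nu N\sum_{k\le N/2}t_kB_{jk},\qquad B_{jk}=\eta_k\eta_k^\top-\eta_{k+N/2}\eta_{k+N/2}^\top .$$
Every covariance in (12) is at least $I$, for all labels in the cube.

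For $j\le m$, let $\pi_j^\sigma$ be the posterior law of $t^j$ given $O_{\le j}=(O_1,\dots,O_j)$. Reversing $\sigma$ and all labels leaves the first two lines of (12) unchanged. Thus, for $j\le m$, the law of $O_{\le j}$ does not depend on $\sigma$. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Lemma D.3.** *If $\nu$ is small enough, then for each $j\le m$, with probability at least $1-Cme^{-cn}$,*
$$\mathcal W_2^2(\pi_j^+,\pi_j^-)\le4\,\mathrm{KL}(\pi_j^+\,\|\,\pi_j^-).$$

*Proof.* **Step 1: a good event.** Consider the event that $\|F\|^4\le N$ and that, for $2\le i\le j$ and all $n\times n$ matrices $R$,
$$\sum_k\langle B_{ik},R\rangle^2\le CN\|R\|_F^2,\qquad\sum_{l\in L_i}\langle\xi_l\xi_l^\top-\Gamma_i,R\rangle^2\le CN\|R\|_F^2. \tag{13}$$
This event depends only on $O_{\le j}$. We show that it has the stated probability, with constants independent of $\nu\le1$.

Theorem 1 of Adamczak *et al.* (2011) states the following. Let $U_1,\dots,U_N$ be independent vectors in $\mathbb R^P$, where $P\le N$, and let $C'\ge1$. Suppose that all unit linear forms of the $U_l$ have subexponential norm at most $C'$, and that
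$$\mathbb P\big(\max_l\|U_l\|>C'(PN)^{1/4}\big)\le e^{-\sqrt P}.$$
Then, with probability at least $1-2e^{-c\sqrt P}$,
$$\sup_{\|x\|=1}\Big|\frac1N\sum_l\big(\langle U_l,x\rangle^2-\mathbb E\langle U_l,x\rangle^2\big)\Big|\le CC'^2\sqrt{P/N}.$$

This applies with $P=n^2$ to $U_l=g_lg_l^\top-\mathbb Eg_lg_l^\top$, whenever the $g_l\in\mathbb R^n$ are independent centered Gaussians with bounded covariance norms. The Hanson–Wright inequality gives the first hypothesis. The second follows from the chi-square tail bound and a union bound, since $\sqrt nN^{1/4}\ge\max(n,c\log N)$.

Taking $g_k=\eta_k$ gives the first inequality in (13). By duality, that inequality implies
$$\|D_i(t)\|_F\le C\nu\|t\|/\sqrt N\qquad\text{for all }t\in\mathbb R^{N/2}. \tag{14}$$
Next condition on the labels and the $\eta_k$, and take $g_l=\xi_l$. Its covariance is at most $2\Gamma_i$, and $\|\Gamma_i\|\le10$ except with probability $e^{-cN}$. By (14), centering at $\Gamma_i$ in place of that covariance costs at most $CN\|R\|_F^2$. This gives the second inequality in (13). Finally, $\mathbb P(\|F\|^4>N)\le e^{-cn}$. A union bound over the layers completes this step.

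**Step 2: convexity of the posterior.** Fix data in the good event. On the cube, the negative log posterior density of $(t^1,\dots,t^j)$ is, up to a constant, $\frac12\sum_i\|t^i\|^2$ plus terms
$$\Psi=\tfrac12(x^\top S^{-1}x+\log\det S),$$
one for each observed vector $x$ with covariance $S$ in (12). Let dots denote derivatives along a straight line in label space. Then
$$\ddot\Psi=x^\top S^{-1}\dot SS^{-1}\dot SS^{-1}x-\tfrac12\operatorname{tr}\{(S^{-1}\dot S)^2\}-\tfrac12\langle xx^\top-S,S^{-1}\ddot SS^{-1}\rangle .$$
The first term is nonnegative and $S\succeq I$, so
$$\ddot\Psi\ge-\tfrac12\|\dot S\|_F^2-\tfrac12\langle xx^\top-S,S^{-1}\ddot SS^{-1}\rangle. \tag{15}$$

For the vectors in $O_1$, we have $\ddot S=0$ and $\sum_l\|\dot S_l\|_F^2\le2\nu^2\|\dot t^1\|^2$.

For $O_i$ with $i\ge2$, put $D=D_i(t^{i-1})$ and $\dot D=D_i(\dot t^{i-1})$. Then
$$S_l=\Gamma_i+\tau_lD,\qquad\dot S_l=\dot\tau_lD+\tau_l\dot D,\qquad\ddot S_l=2\dot\tau_l\dot D .$$
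By (14), $\|D\|_F\le C\nu\le1/2$ and
$$\sum_l\|\dot S_l\|_F^2\le C\nu^2(\|\dot t^i\|^2+\|\dot t^{i-1}\|^2).$$
Since $\Gamma_i\succeq I$, expanding both inverses in Neumann series gives
$$S_l^{-1}\dot DS_l^{-1}=\sum_{a\ge0}\tau_l^aR_a,\qquad\|R_a\|_F\le(a+1)2^{-a}\|\dot D\|_F,$$
where the matrices $R_a$ do not depend on $l$. For each $a$, apply the Cauchy–Schwarz inequality in $l$, together with (13) and $\|D\|_F\le1/2$. Summing over $a$ and using (14) gives
$$\Big|\sum_l\dot\tau_l\langle\xi_l\xi_l^\top-S_l,S_l^{-1}\dot DS_l^{-1}\rangle\Big|\le C\sqrt N\|\dot t^i\|\|\dot D\|_F\le C\nu\|\dot t^i\|\|\dot t^{i-1}\| .$$

We now sum (15) over all observed vectors. Each layer occurs in at most two groups. The Hessian of the negative log posterior is therefore at least $(1-C\nu)I\succeq\frac12I$ throughout the cube.

**Step 3: transportation.** Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\pi_j^-$ has density $e^{-V}$ with $V(t)-\|t\|^2/4$ convex. The Talagrand inequality for strongly log-concave measures states that, if $V-\varrho\|t\|^2/2$ is convex, then $\mathcal W_2^2(\pi,e^{-V})\le(2/\varrho)\mathrm{KL}(\pi\|e^{-V})$ for every law $\pi$ (Bobkov and Ledoux, 2000). Take $\varrho=1/2$. ∎

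**Lemma D.4.** *If $C_0$ is large enough, the total variation distance between the two mixture laws of the sample tends to zero.*

*Proof.* For $j\le m$, let $\mathcal K_j$ be the Kullback–Leibler divergence of the law of $(t^j,O_{\le j})$ under $\sigma=+1$ from its law under $\sigma=-1$. Define $\mathcal K_{m+1}$ in the same way, with $t^{m+1}$ absent.

For $S,S'\succeq I$, bounding the divergence by its symmetrization gives
$$\mathrm{KL}(\mathcal N(0,S)\|\mathcal N(0,S'))\le\tfrac12\operatorname{tr}\{S^{-1}(S-S')S'^{-1}(S-S')\}\le\tfrac12\|S-S'\|_F^2. \tag{16}$$
In particular, $\mathcal K_1\le C\,\mathbb E\|F\|^4\le Cn^2$.

Given $t^j=t$, the pair $(t^{j+1},O_{j+1})$ has a law $\mathcal T_j(t)$ that depends on neither $\sigma$ nor $O_{\le j}$. For $j<m$, the matrices $B_{j+1,k}$ are independent and centered, with $\mathbb E\|B_{j+1,k}\|_F^2\le Cn^2$. So (16) yields
$$\mathrm{KL}(\mathcal T_j(t)\|\mathcal T_j(t'))\le\frac N2\,\mathbb E\|D_{j+1}(t-t')\|_F^2\le\frac{Cn^2}N\|t-t'\|^2 .$$
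The same final bound holds for $j=m$, by the last line of (12).

Recall that $O_{\le j}$ has the same law under both signs. Apply the chain rule, and then joint convexity of the divergence along an optimal coupling of $\pi_j^+$ and $\pi_j^-$. This gives
$$\mathcal K_{j+1}=\mathbb E\,\mathrm{KL}(\pi_j^+\mathcal T_j\,\|\,\pi_j^-\mathcal T_j)\le\frac{Cn^2}N\,\mathbb E\,\mathcal W_2^2(\pi_j^+,\pi_j^-).$$
The cube containing $t^j$ has squared diameter $2N$, and $\mathcal K_j=\mathbb E\,\mathrm{KL}(\pi_j^+\|\pi_j^-)$. By Lemma D.3,
$$\mathcal K_{j+1}\le\frac{Cn^2}N\mathcal K_j+Cn^2me^{-cn}.$$
For large $C_0$, we have $Cn^2/N\le e^{-\ell_0/2}\le1/2$. Since $m\ell_0/2\ge3\log n$, iteration gives
$$\mathcal K_{m+1}\le C/n+Cn^2me^{-cn}\longrightarrow0 .$$
Pinsker's inequality and data processing complete the proof. ∎

### D.5 Completion of the proof

Let $\epsilon=c_1^m/4$ and $C=6\log(1/c_1)$. Then $\epsilon\ge\frac14c_1^2n^{-C/\ell_0}$. Enlarge $C_0$ so that $C/\log C_0\le1/10$. It follows that $N^{-1/5}\le n^{-2/5}=o(\epsilon)$.

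Given an estimator $T$, guess the sign $\sigma$ for which $\theta^\sigma$ is nearer to $T$. By Lemma D.4, this guess is wrong with probability at least $1/2-o(1)$ under one of the priors. A wrong guess implies $|T-\theta^\sigma|\ge2\epsilon$. By Lemma D.2, for large $n$ there is therefore a nonsingular Gaussian law with $27H\succeq I$ and $\|\Sigma\circ\Sigma\|\le2$ under which
$$\mathbb P(|T-\theta_1|\ge\epsilon)\ge2/5 .$$
By (8), this law and all Gaussian laws with sufficiently close covariance belong to $\mathcal P(s,\kappa_0)$, for an absolute $\kappa_0$.

It remains to make all coefficients nonzero. On the cone of positive definite $\Sigma$, the series expansion of (7) and the Schur product theorem show that $H$ is positive definite. Each $\theta_k$ is thus real analytic on this connected open set. It is not identically zero, as one sees by taking independent features with $X^{(k)}$ correlated with $Y$. Hence the covariances with all coefficients nonzero are dense.

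Both $\theta_1$ and the law of the sample, in total variation, are continuous in $\Sigma$. A sufficiently small perturbation therefore has all coefficients nonzero and satisfies $\mathbb P(|T-\theta_1|\ge\epsilon/2)\ge1/3$. ∎

### D.6 Proof of Corollary 4.5

If $s\ge n^2\log^2n$, then $\ell=\log(s/n^2)$ and $\ell_0\ge\ell/2$. The two bounds follow from Theorems 4.3(ii) and 4.4.

If $\limsup_n\log s/\log n\le2$, then $\ell=o(\log n)$, and Theorem 4.3(ii) gives $R_{n,s}\to0$. Otherwise $\ell_0/\log n$ is bounded away from zero along a subsequence. By Theorem 4.4, so is $R_{n,s}$. ∎
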